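\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{qst}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\trv}{\mathbf{t}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\nd}[1]{\langle #1\rangle}

\title[$\epsilon$-saturation of finite graphs]{$\epsilon$-Saturation of finite graphs:\\ universality and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\eps$-saturation of a graph, defined by Malliaris, Medrano Mart\'in del Campo and Moran, is built by repeatedly adjoining all weighted $\eps$-excellent sets as new vertices. We ask whether this process must end when the graph is finite, as it does for hypothesis classes. It need not. For every $0<\eps<1/4$ there is a finite graph whose $\eps$-saturation contains every countable simple graph as an induced subgraph. For every such $\eps$ it is undecidable whether the saturation of a given finite graph is finite, even when the saturation is known to be stable.
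\end{abstract}

\setcounter{tocdepth}{1}
\maketitle

\section{Introduction}

A finite structure realizes all of its types, so model-theoretic saturation adds nothing to it. The $\eps$-saturation of Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM} does have content for finite objects: it adjoins the outcome of each nearly unanimous vote, and repeats. For a hypothesis class on a finite domain this stops, since there are only finitely many functions to add. In a graph, each new vertex is also a new point of the domain. So we ask: \emph{is the $\eps$-saturation of a finite graph finite}, counting vertices with the same neighborhood once? One might expect so. Every new vertex is an iterated vote of the original vertices, and it is hard to see how it could separate two vertices which they do not.

We show that the answer is no throughout the range $0<\eps<1/4$ in which the saturation is defined. For each such $\eps$, a single finite graph has a saturation containing every countable simple graph as an induced subgraph (Theorem \ref{t:universal}). In particular its VC and Littlestone dimensions become infinite. For each such $\eps$, no algorithm decides whether the saturation of a finite graph is finite, and no computable function bounds its size when it is (Theorem \ref{t:undecidable}). The graph in the first theorem has to depend on $\eps$, because a fixed finite graph keeps its Littlestone dimension for all small $\eps$ \cite[10.9]{MMM}.

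The closest earlier result is \cite[12.1]{MMM}, where saturating a hypothesis class on an \emph{infinite} domain makes its VC dimension infinite. Good and excellent sets come from the stable regularity lemma of Malliaris and Shelah \cite{MS}. Recent work uses them for sharp regularity bounds \cite{CJ} and for private learning \cite{MY}, with the domain held fixed. An assertion made inside one proof in \cite{MMM} would imply a positive answer to our question; we explain in \ref{r:star} and \ref{e:split} why it fails.

The proofs have two parts. One is a sequence of votes which builds a fresh copy of its own starting configuration, in the spirit of von Neumann's automata \cite{vN}. The other is a finite set of extra vertices which prevents all other votes from interfering. The second part uses the walls in a mod $2$ homology cover, an idea we take from Arzhantseva, Guentner and \v{S}pakula \cite{AGS}.

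\tableofcontents

\section{Notation}

\begin{itemize}
\item We fix $0<\eps<1/4$ and usually omit it from the notation.
\item Graphs are undirected and, as in \cite[9.2]{MMM}, may have loops. A \emph{simple} graph has none.
\item We write $e(v,w)=1$ if $v,w$ are adjacent and $e(v,w)=0$ otherwise. The neighborhood of $v$ is $N(v)$.
\item Two vertices are \emph{twins} if they have the same neighborhood.
\item $[k]=\{1,\dots,k\}$, and $\sd$ is symmetric difference.
\item Digraphs may have parallel arcs. Paths in them are directed unless we say otherwise, and may have length $0$.
\end{itemize}

\section{Preliminaries: good, excellent, saturation}

We recall the definitions of \cite[\S9]{MMM}.

\begin{defn}
A \emph{weighted set} $A$ is a finitely supported probability measure on the vertices of a graph. It is \emph{good} if for each vertex $w$ there is $\trv_A(w)\in\{0,1\}$ with
\[ A\{a:e(a,w)\neq\trv_A(w)\}\le\eps. \]
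We call $\trv_A$ the \emph{type} of $A$. A good $A$ is \emph{excellent} if for each good $A'$ there is $\trv(A,A')\in\{0,1\}$ with $A\{a:\trv_{A'}(a)\ne\trv(A,A')\}\le\eps$.
\end{defn}

If $\trv(A,A')$ and $\trv(A',A)$ both exist then they agree: each is the value of $e$ on a set of pairs of product measure at least $(1-\eps)^2>1/2$.

\begin{defn}
Let $G_0=G$. To form $G_{t+1}$, add to $G_t$ one vertex for each type of an excellent set $A$ of $G_t$ with at least two points. Join it to $w\in G_t$ when $\trv_A(w)=1$, and to the new vertex coming from $A'$ when $\trv(A,A')=1$. The \emph{$\eps$-saturation} is $G_\infty(\eps)=\bigcup_tG_t$.
\end{defn}

\begin{conv}\label{c:twins}
Moving weight between twins changes neither goodness, excellence nor type. Twins stay twins at later stages, and a new vertex of type $e(w,\cdot)$ is a twin of $w$. So we work up to twins. We say a graph \emph{is $F$ up to twins} if there is a map from $F$ into it which preserves $e$ and meets every twin class. The \emph{size} of a saturation is its number of twin classes, and ``finite'' refers to this size.
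\end{conv}

The following is immediate from the definition, and will be used constantly.

\begin{fact}\label{f:good}
Let $A$ be good.
\begin{enumerate}
\item If $A\{a:e(a,w)=i\}>\eps$, then $\trv_A(w)=i$.
\item If $\trv_A(w)\ne\trv_A(w')$, then $A(N(w)\sd N(w'))\ge1-2\eps$.
\end{enumerate}
\end{fact}

\begin{rmk}\label{r:star}
Suppose good sets stayed good at all later stages. If $u$ was added for $A$, the symmetry of $\trv$ would give $e(u,w)=\trv_A(w)$ for every $w$, by induction on the stage of $w$. Each vertex would then be determined up to twins by its neighbors in $G$, and the saturation would have size at most $2^{|G|}$. This persistence is asserted as $(\star\star)$ in the proof of \cite[10.4]{MMM}. However, excellence of a set says that no good set splits it. It does not stop that set from splitting a good set, as the next example shows.
\end{rmk}

\begin{example}\label{e:split}
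Choose $k$ with $2/(k+1)\le\eps$, and let $n=\lceil(k+1)/\eps\rceil-1$. In the incidence graph of $[n]$ and its $k$-subsets, let $A$ be uniform on the $k$-subsets of $[k+1]$. At each vertex, weight at most $1/(k+1)$ dissents from the majority of $A$. Given a good $A'$, choose $i$ so that $Z=\{w:\trv_A(w)=i\}$ has $A'(Z)\ge1/2$. Any $a$ with $\trv_{A'}(a)\ne i$ dissents on at least half of the weight of $Z$, so such $a$ have $A$-weight at most $2/(k+1)$. Hence $A$ is excellent. The uniform measure on $[n]$ is good, as $k/n<\eps$. It is not good once $A$ is added, as $\eps<(k+1)/n<1-\eps$.
\end{example}

\section{Definition of schemes}

A scheme is a plan for a saturation. It lists the vertices we want at each stage and the votes which should produce them, and it asks that these votes follow a finite pattern.

\begin{conv}
Since $(1-\eps)^3<1-2\eps$ and $1-3\eps>\eps$, we may fix rationals $p,\delta>0$ with
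\begin{equation}\label{eq:constants}
p+3\delta<\eps,\qquad (1-p)^2<\frac{1-2\eps}{1-\eps},\qquad (1-3\eps-\delta)(1-2\delta)>\eps.
\end{equation}
Fix an integer $R\ge2$ with $(1-p)^R\le\delta$. Below, $m$ is an integer such that $pm$ is an integer and $\delta m\ge2R$.
\end{conv}

A \emph{ballot digraph} is a digraph in which the arcs leaving each vertex are partitioned into sets of size $m$, the \emph{ballots} of that vertex. The \emph{entries} of a ballot are the ends of its arcs, with multiplicity. When these and $c$ are vertices of a graph, the \emph{error at $w$} of a ballot of $c$ is the proportion of entries $c'$ with $e(c',w)\ne e(c,w)$.

\begin{defn}[Scheme]
An \emph{ordinary scheme} consists of:
\begin{itemize}
\item a graph $C$, partitioned into finite (possibly empty) levels $C_0,C_1,\dots$;
\item a set of \emph{phantoms} outside $C$, each with a level $t\ge1$;
\item a ballot digraph $\Delta$ on the vertices and phantoms, in which elements of level $0$ have no ballot and each element of level $t\ge1$ has one, with entries in $C_{t-1}$;
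\item a \emph{finite} ballot digraph $\Gamma$, and a homomorphism $\chi:\Delta\to\Gamma$ which takes each ballot bijectively onto a ballot.
\end{itemize}
We require:
\begin{enumerate}
\item[(S1)] A ballot of $c\in C_t$ has error at most $\delta$ at each vertex of level at most $t+R$.
\item[(S2)] For each phantom there are vertices $w_0,\dots,w_k$ of lower level such that $w_0$ is adjacent to no entry of its ballot, $w_k$ is adjacent to all of them, and $w_{l-1},w_l$ differ on at most $\delta m$ entries for each $l\in[k]$.
\item[(S3)] For $c\in C$, each arc of $\Gamma$ ending at $\chi(c)$ is the image of an arc ending at $c$.
\item[(S4)] Suppose $c_1,c_2\in C$ have a common neighbor in $C$, and either $c=c_1$ or $\Delta$ has an arc from $c$ to $c_1$. Then each path of length at most $R$ from $\chi(c)$ to $\chi(c_2)$ is the image of a path from $c$ to $c_2$.
\item[(S5)] For each $c$, $\chi$ is injective on the set $\Delta(c)$ of arcs lying on paths of length at most $R$ from $c$.
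\end{enumerate}
\end{defn}

Informally, a phantom is a vote which the finite pattern allows but which the graph blocks. Phantoms will let us compute. For universality we need instead a way of making free choices.

\begin{defn}[Branching scheme]
A \emph{branching scheme} is defined in the same way, with the following changes. There are no phantoms. There are integers $0<h<P$ and \emph{markers} $\mu_n\in C_{nP}$ for $n\ge0$. Each vertex of level $nP+h$ has a \emph{second} ballot with entries in the previous level, for which (S1) is waived at $\mu_n$ only. We also require:
\begin{enumerate}
\item[(B1)] $\mu_n$ is not an entry of any ballot and has no loop. It has a neighbor of level $nP$, and none of level at least $nP+h$.
\item[(B2)] All entries of second ballots of vertices of level $nP+h$ are adjacent to $\mu_n$.
\end{enumerate}
Let $I_t=\{n:nP+h\le t\}$. For an ordinary scheme let $I_t=\emptyset$.
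\end{defn}

\section{Labels and guards}

Saturation adds every excellent set, whether we want it or not. To keep control, we will give each planned vertex a label from a finite set $Y$, and add \emph{guards}, vertices which see only labels. In the next lemma, (a) says that the guards let the planned votes pass. Parts (b) and (c) say that any vote they let pass resembles a planned one.

\begin{lemma}\label{l:labels}
Given a finite ballot digraph $\Gamma$, we can effectively find a finite set $Y$, a surjection $\pi$ from $Y$ to the vertices of $\Gamma$, and a family $Q$ of subsets of $Y$ closed under complements, with the following properties.
\begin{enumerate}
\item[(a)] For $y\in Y$, to the arcs $\alpha$ leaving $\pi(y)$ correspond distinct elements $y\alpha\in Y$, with $\pi(y\alpha)$ the end of $\alpha$. For each ballot of $\pi(y)$, each $q\in Q$ separates $y$ from $y\alpha$ for fewer than $\eps m$ of its arcs.
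\item[(b)] Suppose a probability measure $\nu$ on $Y$ gives no $q\in Q$ a measure in $[1/3,2/3]$. Then there is $y\in Y$ such that, for all $q\in Q$, $\nu(q)>2/3$ if and only if $y\in q$.
\item[(c)] Let $y\in Y$, and let $D$ be a set of arcs of $\Gamma$ with at most $2\delta m$ in each ballot. There is a random $q\in Q$, always containing $y$, such that for $y'\in Y$ and $r\le R$,
\[ \Pr[y'\in q]\le(1-p)^{r+1} \]
unless some path of length at most $r$ from $\pi(y)$ to $\pi(y')$ avoids $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Free groups are residually finite, so some finite group has elements $g_\alpha$, one for each arc of $\Gamma$, satisfying no nontrivial reduced relation of length at most $4R$. Let $\Gamma'$ be the cover of $\Gamma$ with an arc $(u,g)\to(u',gg_\alpha)$ for each arc $\alpha:u\to u'$ and each group element $g$. Ballots lift to $\Gamma'$, and $\Gamma'$ has no undirected cycle of length at most $4R$.

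Choose a base vertex in each undirected component of $\Gamma'$, and write $o(v)$ for the base of the component of $v$. Let $Y$ consist of the pairs $(v,z)$, where $z$ is a set of arcs of $\Gamma'$ whose vertices of odd degree are exactly $\{v\}\sd\{o(v)\}$. Let $\pi(v,z)$ be the image of $v$ in $\Gamma$. If $\alpha$ lifts to $\alpha':v\to v'$, put $(v,z)\alpha=(v',z\sd\{\alpha'\})$. A forest with at most two vertices of odd degree has the arc set of a path, so:
\begin{equation}\label{eq:path}
\parbox{0.85\textwidth}{if $(v,z),(v',z')$ have the same base and $|z\sd z'|\le4R$, then $z\sd z'$ is an undirected path from $v$ to $v'$.}
\end{equation}

Call a set $E$ of arcs of $\Gamma'$ \emph{sparse} if it has at most $(p+3\delta)m$ arcs in each ballot. Partition $Y$ into \emph{$E$-classes} according to $o(v)$ and $z\cap E$. Let $Q$ consist of the sets which are unions of $E$-classes for some sparse $E$. Then (a) holds, since $p+3\delta<\eps$.

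Let $E_*$ be obtained by choosing $pm$ arcs uniformly from each ballot of $\Gamma'$, independently for different ballots. It misses any $r$ given arcs with probability at most $(1-p)^r$.

For (b), let $E$ be sparse. Adding $E$-classes one at a time, the measure jumps over $[1/3,2/3]$. So some class has measure above $1/3$, hence above $2/3$; call it heavy. The heavy $\emptyset$-class determines a base $o$, and the heavy $\{\alpha\}$-classes determine a set $z^*$ of arcs. For every sparse $E$, the heavy class consists of the labels with base $o$ which agree with $z^*$ on $E$. It remains to see that $z^*$ belongs to a label with base $o$.

Let $E_0$ have at most $2R$ arcs, so that $E_0\cup E_*$ is sparse. The labels in its heavy class with $|z\sd z^*|>R$ have expected measure at most $\delta<2/3$. So some label with base $o$ agrees with $z^*$ on $E_0$ and has $|z\sd z^*|\le R$. Using this three times gives labels $(v_i,z_i)$, $i=1,2,3$, with base $o$, for which the sets $z_i\sd z^*$ are pairwise disjoint and of size at most $R$. By \eqref{eq:path}, $z_1\sd z_2$ and $z_1\sd z_3$ are undirected paths from $v_1$, and their union is a forest. Their intersection $z_1\sd z^*$ is therefore an undirected path from $v_1$ to some $v$. Take $y=(v,z^*)$.

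For (c), let $y=(v,z)$. The paths of length at most $R$ from $v$ form a tree $T$. Let $E_1$ be the set of arcs outside $T$ which end at a vertex of $T$. No two of them start at the same vertex, since that would give an undirected cycle of length at most $2R+2$. So the union $E$ of $E_*$, $E_1$ and the lifts of $D$ is sparse. Let $q$ be the $E$-class of $y$.

A label $y'=(v',z')$ with another base is never in $q$, and if $|z\sd z'|>r$ the stated bound holds. Otherwise $z\sd z'$ is an undirected path of length at most $r$ from $v$ to $v'$. If $y'$ is ever in $q$, this path avoids $E_1$ and the lifts of $D$. Avoiding $E_1$ forces it, one step at a time, to follow $T$ away from $v$. So it is directed, and its image in $\Gamma$ is the required path.
\end{proof}

\section{Characterization of the saturation of a scheme}

Fix a scheme of either kind, and take $Y,\pi,Q$ from Lemma \ref{l:labels}. Let
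\[ B_t=\{(c,S,y): c\in C_t,\ S\subseteq I_t,\ y\in Y,\ \pi(y)=\chi(c)\},\qquad B=\bigcup_tB_t. \]
We call $c$ the \emph{core}, $S$ the \emph{record} and $y$ the \emph{label}. Two vertices of $B$ are adjacent if their cores are adjacent, or if one has core $\mu_n$ and the other has $n$ in its record. Let $M_n$ be the set of vertices with core $\mu_n$. Each $q\in Q$ becomes a vertex, a \emph{guard}, adjacent to the vertices of $B$ with label in $q$ and to no guard.

\begin{defn}
A \emph{$t$-stage} consists of $B_{\le t}\cup Q$ and finitely many further vertices called \emph{shadows}. The neighborhood of a shadow is the union of a subset of $Q$ and some of the sets $M_n$ with $n\in I_t$. Every subset of $Q$ must be the neighborhood of a shadow.
\end{defn}

\begin{theorem}\label{t:realize}
Let $G=F_0$ be the $0$-stage with one shadow for each subset of $Q$. There are $t$-stages $F_t$, forming a chain, such that $G_t$ is $F_t$ up to twins, by maps which extend one another. Hence $G$ is finite, and up to twins $G_\infty(\eps)$ consists of $B$, the guards, and shadows.
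\end{theorem}

We need three claims. The first lifts the planned votes to $B$. Let $x=(c,S,y)\in B_t$ with $t\ge1$. Use the second ballot of $c$ if $t=nP+h$ and $n\in S$, and the first ballot otherwise. The \emph{ballot of $x$} has the entries $(c',S\cap I_{t-1},y\chi(\alpha))$, as $\alpha:c\to c'$ runs through the chosen ballot. These are distinct, and none has a marker as its core.

\begin{claim}\label{c:ballot}
The ballot of $x\in B_t$ has error at most $\delta$ at each $w\in B_{\le t}$, and error less than $\eps$ at each guard.
\end{claim}

\begin{proof}
For guards this is Lemma \ref{l:labels}(a). The record of $w$ plays no role, because $c=\mu_n$ implies $n\notin I_t$. If $w\in M_n$ with $n\in S$, then $w$ is adjacent to $x$, and to all the entries, through their records or by (B2). Otherwise all the adjacencies are decided by cores, and (S1) applies.
\end{proof}

The other two claims classify good sets. Fix a $t$-stage $F$ and a good set $A$ of $F$, and write $f=\trv_A$ and $M=\bigcup_{n\in I_t}M_n$. Call a vertex of $B_{\le t}\setminus M$ \emph{plain} if its record is empty.

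\begin{claim}\label{c:easy}
If $A(Q)>\eps$, then $f=e(q,\cdot)$ for some guard $q$. If $A(Q)\le\eps$ and $f$ vanishes on plain vertices, then $f$ vanishes outside $Q\cup M$, $f$ is constant on each $M_n\subseteq M$, and $A(Q\cup M)\le2\eps$.
\end{claim}

\begin{proof}
In the first case $f$ takes different values on the shadows with neighborhoods $\emptyset$ and $Q$, hence on two shadows which differ in a single guard $q$. By Fact \ref{f:good}(2), $A(q)\ge1-2\eps>\eps$, and Fact \ref{f:good}(1) finishes.

In the second case, each $M_n\subseteq M$ lies in the neighborhood of a plain vertex by (B1), so $A(M_n)\le\eps$. Changing the label of a vertex changes its neighborhood only within $Q$. Adding $n$ to its record changes it only within $M_n$. By Fact \ref{f:good}(2), $f(c,S,y)$ depends only on $c$. So $f$ is constant on each $M_n\subseteq M$ and vanishes on $B_{\le t}\setminus M$. If $M\neq\emptyset$, a vertex of level $t$ with record $I_t$ lies outside $M$ and is adjacent to all of it, so $A(M)\le\eps$. Thus $A(Q\cup M)\le2\eps<1-\eps$, and $f$ vanishes on shadows.
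\end{proof}

In the remaining case, most of $A$ lies in the neighborhood of one plain vertex. Within such a neighborhood (S4) turns information about labels into information about $C$.

\begin{claim}\label{c:main}
If $A(Q)\le\eps$ and $f(v)=1$ for a plain $v$, then $f=e(x,\cdot)$ on $F$ for some $x\in B_{\le t+1}$. Here vertices of $B_{t+1}$ are taken to be adjacent to no shadow of $F$.
\end{claim}

\begin{proof}
Let $X=N(v)\setminus Q$. Then $X\subseteq B_{\le t}$, all cores of vertices of $X$ are adjacent to the core of $v$, and $A(X)\ge1-2\eps$. Let $\nu$ be the distribution of the label under $A$ conditioned on $X$.

\smallskip\noindent\emph{Step 1: the label of $x$.}
If $f(q)=1$ for a guard $q$, then $A(X\setminus N(q))\le\eps$ and
\begin{equation}\label{eq:heavy}
A(X\cap N(q))=A(N(v)\cap N(q))\ge1-2\eps,
\quad\text{so}\quad \nu(q)\ge\frac{1-2\eps}{1-\eps}>\frac23.
\end{equation}
As $A(X)>2\eps$, for every $q\in Q$ we have $f(q)=1$ or $f(Y\setminus q)=1$. So Lemma \ref{l:labels}(b) gives $y\in Y$ such that $f(q)=1$ exactly when $y\in q$.

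\smallskip\noindent\emph{Step 2: the core of $x$.}
Apply Lemma \ref{l:labels}(c) with $D=\emptyset$ and $r=1$. By \eqref{eq:heavy} and \eqref{eq:constants}, the expectation of $\nu(q)$ exceeds $(1-p)^2$. So some vertex of $X$ has a core $c_1$ with a path of length at most $1$ from $\pi(y)$ to $\chi(c_1)$. By (S3) there is a vertex or phantom $c$ with $\chi(c)=\pi(y)$ which equals $c_1$ or has an arc to $c_1$. Its level $s$ is at most $t+1$.

For $D\subseteq\Delta(c)$, let $X_D$ consist of the vertices of $X$ whose core is reached from $c$ by a path of length at most $R$ avoiding $D$. If $D$ has at most $2\delta m$ arcs in each ballot, then
\begin{equation}\label{eq:ancestors}
A(X_D)\ge1-2\eps-\delta>2\eps.
\end{equation}
Indeed, by (S5) we may apply Lemma \ref{l:labels}(c) to $\chi(D)$, with $r=R$. By (S4), each vertex of $X\setminus X_D$ is adjacent to the random guard with probability at most $\delta$. Now take expectations in \eqref{eq:heavy}.

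For $w\in C$ of level at most $s$, let $D(w)$ be the set of arcs of $\Delta(c)$ with both ends in $C$ and exactly one end adjacent to $w$. By (S1) it has at most $\delta m$ arcs in each ballot, unless $w=\mu_n$ with $n\in I_s$.

\smallskip\noindent\emph{Step 3: $c$ is not a phantom.}
Suppose it is, so that all records are empty. Take $w_0,\dots,w_k$ from (S2), and $\hat w_l\in B_{\le t}$ with core $w_l$. A vertex reached from $c$ by a path avoiding $D(w_l)$ has the same adjacency to $w_l$ as the end of the first arc of that path. So \eqref{eq:ancestors} and Fact \ref{f:good}(1) give $f(\hat w_0)=0$ and $f(\hat w_k)=1$. Now let $D$ consist of $D(w_{l-1})$, $D(w_l)$, and the arcs from $c$ to entries on which $w_{l-1}$ and $w_l$ differ. No vertex of $X_D$ distinguishes $\hat w_{l-1}$ from $\hat w_l$. By \eqref{eq:ancestors} and Fact \ref{f:good}(2), $f(\hat w_{l-1})=f(\hat w_l)$ for all $l$, a contradiction.

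\smallskip\noindent\emph{Step 4: the record of $x$, and vertices of level at most $s$.}
A vertex of $X_\emptyset$ has a marker $\mu_n$ as core only if $c=\mu_n$, and then $n\notin I_s$. So its adjacency to a vertex $w$ of level at most $s$ depends only on the core of $w$. The same is true of any vertex with core $c$. By \eqref{eq:ancestors} and Fact \ref{f:good}(2), $f$ is constant on $M_n$ for each $n\in I_s$. Let $S$ be the set of $n\in I_s$ for which this constant is $1$, and put $x=(c,S,y)$.

By Step 1, $f$ agrees with $e(x,\cdot)$ on guards. It also agrees on $M_n$ for $n\in I_s$, since $c$ is not adjacent to $\mu_n$ by (B1). Let $w\in B_{\le t}$ be any other vertex of level at most $s$, with core $c'$. Then $x$ and all vertices of $X_{D(c')}$ have adjacency $e(c,c')$ to $w$. So $f(w)=e(x,w)$ by \eqref{eq:ancestors} and Fact \ref{f:good}(1).

\smallskip\noindent\emph{Step 5: vertices of higher level.}
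Suppose $w\in B_{\le t}$ has least level subject to $f(w)\ne e(x,w)$. This level exceeds $s$. The vertices $a\in X_\emptyset$ with $e(a,w)\ne e(x,w)$ have weight at least $1-3\eps-\delta$. By Claim \ref{c:ballot} applied to $w$, each of them differs from $x$ on at least $(1-2\delta)m$ entries of the ballot of $w$. By \eqref{eq:constants} and averaging, at some entry $w'$ the vertices differing from $x$ have weight greater than $\eps$. Then $f(w')\ne e(x,w')$, contradicting the choice of $w$.

\smallskip\noindent\emph{Step 6: shadows.}
Let $w$ be a shadow. If $w$ is not adjacent to $x$, it is adjacent to nothing in $X_\emptyset$, so $f(w)=0$. Otherwise $c=\mu_n$ with $n\in I_t$ and $M_n\subseteq N(w)$. Take $(c',\emptyset,y')\in B_t$. By (B1), $x$ is not adjacent to it, while $x$ is adjacent to $(c',\{n\},y')$. So $f$ distinguishes these two vertices. Fact \ref{f:good} gives $A(M_n)\ge1-2\eps$, and then $f(w)=1$.
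\end{proof}

\begin{proof}[Proof of Theorem \ref{t:realize}]
By Convention \ref{c:twins} it suffices to carry out one round of saturation on a $t$-stage $F$. By Claims \ref{c:easy} and \ref{c:main}, a good set of $F$ either has type $e(w,\cdot)$ with $w\in Q\cup B_{\le t+1}$, or falls under the second case of Claim \ref{c:easy}. Call the latter a shadow set.

Let $x\in B_{t+1}$, and let $A_x$ be uniform on the entries of its ballot. No entry is adjacent to a shadow, so by Claim \ref{c:ballot}, $A_x$ is good of type $e(x,\cdot)$. If $A'$ has type $e(w,\cdot)$ as above, the same claim gives $\trv(A_x,A')=e(x,w)$. If $A'$ is a shadow set, its type vanishes on all the entries, so $\trv(A_x,A')=0$. Hence $A_x$ is excellent, and all of $B_{t+1}$ is added with the correct edges.

Every other new vertex is a twin of a vertex already listed, or comes from a shadow set. For excellent shadow sets $A,A'$, possibly equal, $\trv_{A'}$ vanishes outside $Q\cup M$ and $A(Q\cup M)\le2\eps$. So $\trv(A,A')=0$. These vertices are therefore shadows, and we have a $(t+1)$-stage.
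\end{proof}

\begin{rmk}
The sets $A_x$ are uniform and have error strictly below $\eps$, while the classification covers all weighted good sets. So our results also hold with strict inequalities in the definitions, or with the unweighted sets of \cite{MS}.
\end{rmk}

\section{Votes which reproduce themselves}

It remains to find schemes. We use two devices. A deep tree of votes can erase edges which a single vote on the other side restores. A small family of functions can generate all functions on a set large enough to index many copies of that family.

Fix $k\ge1/\delta$ and $H>R$ with $(1-1/k)^{H-R}\le\delta$. Let $\Omega=[k]^H$. For $a\in\Omega$ and a word $\tau\in[k]^{\le H}$, put $b_a(\tau)=1$ if $\tau_j=a_j$ for some $j\le|\tau|$, and $b_a(\tau)=0$ otherwise. The following is immediate.

\begin{fact}\label{f:mask}
\begin{enumerate}
\item $b_a(\emptyset)=0$ for all $a$.
\item If $|\tau|<H$, then $b_a(\tau j)\ne b_a(\tau)$ for at most one $j\in[k]$.
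\item If $|\tau|\ge H-R$, then $b_a(\tau)=0$ for at most $\delta|\Omega|$ values of $a$.
\end{enumerate}
\end{fact}

Say that Boolean functions $f_1,\dots,f_k$, not necessarily distinct, form a \emph{star with center $f$} if at each point at most one of them differs from $f$. For a family $J=J_0$, let $J_{n+1}\supseteq J_n$ consist of the centers of stars in $J_n$. The point-deleting induction in the next proof is that of \cite[12.1]{MMM}, and goes back to the treatment of near-unanimity operations in \cite{BP}.

\begin{lemma}\label{l:generate}
For every integer $\lambda\ge1$ there are a finite set $Z$, a family $J\subseteq\{0,1\}^Z$ containing both constants, and an integer $K>R$, such that $|Z|=\lambda|J|$ and $J_K=\{0,1\}^Z$.
\end{lemma}

\begin{proof}
Identify functions on $\{0,1\}^r$ with sets. Start with the unions of at most $k$ subcubes, each of codimension at most $k$. Their number is polynomial in $r$.

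Given a subcube $L$ of codimension greater than $k$, choose $k$ of its fixed coordinates, and let $L_j$ be obtained by freeing the $j$th. The sets $L_j\setminus L$ are disjoint. So for any set $T$, the sets $T\cup L_j$ form a star with center $T\cup L$. By induction on total codimension we generate all unions of at most $k$ subcubes, and so all sets of at most $k$ points. A larger set is the center of the star obtained by deleting, in turn, each of $k$ of its points. So we generate every set.

For large $r$ there are at most $n=\lfloor2^r/\lambda\rfloor$ starting functions. Restrict them to a set $Z$ of $\lambda n$ points, and add arbitrary functions until there are exactly $n$.
\end{proof}

Let $O$ be a finite nonempty set of \emph{options}, to be chosen in each application. Apply the lemma with $\lambda=3|\Omega||O|$, put
\[ U=J\times\Omega\times O, \]
and identify $Z$ with $U\times\{-1,0,1\}$. Thus an element of $U$ names a function which can be evaluated at elements of $U$.

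\begin{defn}[The graph $W$]
A \emph{cell} is a pair $\kappa=(x,i)\in\mathbb Z^2$, of \emph{generation} $i$. The cells $(x,i)$ and $(x+d,i+1)$ are \emph{linked} when $d\in\{-1,0,1\}$. Each cell $\kappa$ has three sorts of vertices:
\begin{itemize}
\item \emph{nodes} $\nd{u,\tau}_\kappa$ for $u\in U$, $\tau\in[k]^{\le H}$, called \emph{leaves} if $|\tau|=H$;
\item \emph{workers} $[f,a]_\kappa$ for $f\in\{0,1\}^Z$, $a\in\Omega$;
\item \emph{flags} $[f]_\kappa$ for $f\in\{0,1\}^Z$.
\end{itemize}
For $\kappa=(x,i)$ and a node $w=\nd{u,\tau}_{(x+d,i+1)}$ of a linked cell, put
\begin{align*}
e([f]_\kappa,w)&=f(u,d),\\
e([f,a]_\kappa,w)&=f(u,d)\,b_a(\tau),\\
e(\nd{(g,a,o),\sigma}_\kappa,w)&=g(u,d)\,b_a(\tau).
\end{align*}
There are no other edges.
\end{defn}

A cell will vote its way from leaves to roots, pass to workers, generate all functions, and finally build the leaves of a cell two generations later. For the last step, let $\kappa=(x,i)$ and let $z=\nd{u,\tau}_{\kappa''}$ be a leaf of $\kappa''=(x'',i+2)$. Define
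\[ f_z((g,a,o),d)=g(u,x''-x-d)\,b_a(\tau), \]
read as $0$ when $|x''-x-d|>1$. Then $z$ has adjacency $f_z(u',d)$ to each node $\nd{u',\sigma}_{(x+d,i+1)}$. Note that $f_z$ depends only on $u$, $\tau$ and $x''-x$.

We take $m$ divisible by $k^H$. A list of length $1$, $k$ or $k^H$ is made into a ballot by repeating its entries equally often.

\begin{claim}\label{c:votes}
Let $\kappa$ have generation $i$.
\begin{enumerate}
\item[(V1)] For $|\tau|<H$, the ballot $(\nd{u,\tau j}_\kappa)_{j\in[k]}$ for $\nd{u,\tau}_\kappa$ has error at most $\delta$ everywhere.
\item[(V2)] Apart from flags, $\nd{(g,a,o),\emptyset}_\kappa$ and $[g,a]_\kappa$ have the same neighbors. The latter is adjacent to no flag.
\item[(V3)] If $f_1,\dots,f_k$ is a star with center $f$, the ballot $([f_j,a]_\kappa)_{j\in[k]}$ for $[f,a]_\kappa$ has error at most $\delta$ everywhere.
\item[(V4)] Let $z=[f]_\kappa$, or let $z$ be a leaf of a cell $\kappa''$ of generation $i+2$ and $f=f_z$. The ballot $([f,a]_\kappa)_{a\in\Omega}$ for $z$ has no error at vertices of generation at most $i$ or exactly $i+2$. It has error at most $\delta$ at each node $\nd{u',\sigma}$ of generation $i+1$ with $|\sigma|\ge H-R$, unless $z$ is a leaf and the cell of that node is linked to $\kappa''$ but not to $\kappa$.
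\end{enumerate}
\end{claim}

\begin{proof}
The adjacencies of $\nd{u,\tau}_\kappa$ depend on $\tau$ only through a factor $b_a(\tau)$, so (V1) follows from Fact \ref{f:mask}(2). By Fact \ref{f:mask}(1), the only neighbors of $\nd{u,\emptyset}_\kappa$ in generation $i-1$ are flags, which gives (V2). The definition of a star gives (V3). For (V4), at a node $\nd{u',\sigma}_{(x+d,i+1)}$ of a cell linked to $\kappa=(x,i)$, the vertex $z$ has adjacency $f(u',d)$ and the entries have adjacencies $f(u',d)b_a(\sigma)$. So Fact \ref{f:mask}(3) applies. The other vertices in question are adjacent neither to $z$ nor to any entry.
\end{proof}

Put $P=H+K+2$, and define the \emph{layers} $L_0(\kappa),\dots,L_{P-1}(\kappa)$ of a cell. For $j\le H$, $L_j(\kappa)$ consists of the nodes with $|\tau|=H-j$. For $0\le n\le K$, $L_{H+1+n}(\kappa)$ consists of the workers $[f,a]_\kappa$ with $f\in J_n$. Fix a star in $J_n$ for each $f\in J_{n+1}$. Then for $j\ne0,H+1$, (V1) and (V3) give each vertex of $L_j(\kappa)$ a \emph{standard ballot} with entries in $L_{j-1}(\kappa)$. In the schemes below, occurrences of the same object in different levels count as different vertices.

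\section{A universal saturation}

\begin{theorem}\label{t:universal}
For every $0<\eps<1/4$ there is a finite graph $G$ such that every countable simple graph is an induced subgraph of $G_\infty(\eps)$.
\end{theorem}

The graph $W$ is bipartite, so we will use pairs of its vertices, one from each side.

\begin{claim}\label{c:branching}
There is a branching scheme.
\end{claim}

\begin{proof}
Take $O=\{0,1\}$, $h=H+1$ and $\kappa_i=(0,i)$. Let $\phi((g,a,o),d)=o$. Fix $a^*\in\Omega$, write $\mathbf 0\in J$ for the zero function, and put
\[ \mu_n=\bigl(\nd{(\mathbf 0,a^*,0),a^*}_{\kappa_n},\ [\phi]_{\kappa_{n-1}}\bigr). \]
For $i\ge0$ and $0\le j<P$, let $C_{iP+j}=L_j(\kappa_i)\times L_0(\kappa_{i+1})$, together with $\mu_i$ when $j=0$. Two pairs are adjacent if a member of one is adjacent in $W$ to a member of the other. The ballots are as follows.
\begin{itemize}
\item For $j\ne0,h$, use the standard ballot in the first coordinate and keep the second fixed.
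\item For $j=h$, the first and second ballots of $([g,a]_{\kappa_i},\ell)$ have the single entry $(\nd{(g,a,o),\emptyset}_{\kappa_i},\ell)$, with $o=0$ and $o=1$ respectively.
\item A vertex of level $(i+1)P$ is a pair $(\ell,z)$, where $\ell$ is a leaf of $\kappa_{i+1}$ and $z$ is a leaf of $\kappa_{i+2}$ or a flag of $\kappa_i$. Its ballot is $(([f,a]_{\kappa_i},\ell))_{a\in\Omega}$, with $f$ as in (V4).
\end{itemize}

Each pair has one member of even and one of odd generation, and each ballot replaces just one member, keeping its parity. So only one member of a test pair can contribute to the error, and Claim \ref{c:votes} applies. A pair of level at most $(i+1)P+R$ has members of generation at most $i+2$, and those of generation $i+1$ are nodes with $|\sigma|\ge H-R$. Thus (V4) covers the third kind of ballot. For $j=h$ the only relevant flag is $[\phi]_{\kappa_{i-1}}$. It occurs only in $\mu_i$, and it is adjacent to $\nd{(g,a,o),\emptyset}_{\kappa_i}$ exactly when $o=1$. This proves (S1) and (B2).

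Among the vertices of $W$ in use, the flag in $\mu_n$ is adjacent precisely to the nodes of $\kappa_n$ with option $1$. These occur at level $nP$, and at no level above $nP+H$. The leaf in $\mu_n$ has no neighbor of generation $n+1$ and is not adjacent to that flag, so its neighbors occur only below level $nP$. This gives (B1).

The ballots are invariant under the shift $i\mapsto i+1$. Let $\Gamma$ be the quotient of $\Delta$ by the shift $i\mapsto i+10$. Then (S3) and (S5) are clear. Edges of $C$ join levels less than $3P$ apart, so in (S4) the levels of $c$ and $c_2$ differ by at most $6P$. A path of length $r\le R<P$ from $\chi(c)$ to $\chi(c_2)$ shows that the level of $c$ exceeds that of $c_2$ by $r$ modulo $10P$. So the difference is exactly $r$, and the path lifts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:universal}]
Apply Theorem \ref{t:realize} to this scheme. Given a simple graph on $\{0,1,2,\dots\}$, let $S_n$ be the set of neighbors of $n$ which are smaller than $n$. Since $I_{nP}=\{0,\dots,n-1\}$, there is a vertex $x_n=(\mu_n,S_n,y_n)$ of $B$. By (B1) there are no edges or loops among the markers. So $x_n$ has no loop, and for $j<n$ it is adjacent to $x_j$ exactly when $j\in S_n$. Records of later vertices show that no two of the $x_n$ are twins. Their images in $G_\infty(\eps)$ induce the given graph.
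\end{proof}

\section{Finiteness is undecidable}

\begin{theorem}\label{t:undecidable}
Fix $0<\eps<1/4$. From a Turing machine $\mathsf T$ one can compute a finite simple graph $G$ such that $G_\infty(\eps)$ is stable, and is finite if and only if $\mathsf T$ halts on the blank tape. Moreover, no computable function of $|G|$ bounds the size of $G_\infty(\eps)$ for all finite simple graphs $G$ whose saturation is finite.
\end{theorem}

Each cell will hold one square of the tape. It tries every guess about the three cells before it, and their flags block the wrong guesses.

Let $\mathsf T$ have a one-way infinite tape, with the head starting on square $0$. We use the \emph{wedge} of cells $(x,i)$ with $0\le x\le r_i$, where $r_i=\lfloor i/2\rfloor$. The \emph{predecessors} of $(x,i)$ are those cells $(x-d,i-1)$, $d\in\{-1,0,1\}$, which lie in the wedge. Each cell of the wedge gets a \emph{state} from a finite set $\Sigma$. Its \emph{view} is the triple $\gamma$ in which $\gamma_d$ is the state of $(x-d,i-1)$, or $\#$ if that cell is outside the wedge.

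Let generations $2n$ and $2n+1$ both display squares $0,\dots,n$ after $n$ steps of $\mathsf T$, including the head and its internal state. The state of a cell is then a function of its view and the parity of its generation; only $(0,0)$ has view $(\#,\#,\#)$. We extend this function to all triples, and amend it so that it returns a new state $\mathsf{stop}$ whenever the view contains $\mathsf{stop}$ or a halted head.

For $i\ge2$, the \emph{builder} of $(x,i)$ is $(\min(x,r_{i-2}),i-2)$. A cell of the wedge is \emph{active} if its generation is at most $1$ or its builder is not in state $\mathsf{stop}$.

\begin{claim}\label{c:wedge}
\begin{enumerate}
\item The builder of a cell is linked to all its predecessors.
\item The builder and the predecessors of an active cell are active.
\item There are finitely many active cells if and only if $\mathsf T$ halts.
\end{enumerate}
\end{claim}

\begin{proof}
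Let $(x',i-1)$ be a predecessor of $(x,i)$. Changing both arguments of a minimum by at most $1$ changes it by at most $1$. So $\min(x,r_{i-2})$ is within $1$ of $x'=\min(x',r_{i-1})$, which is (1). For $i\ge3$ it is also within $1$ of $\min(x',r_{i-3})$. Thus the builder of a predecessor is a predecessor of the builder, and so predecessors of active cells are active. Every cell other than $(0,0)$ has a predecessor, so by (1) an inactive cell is in state $\mathsf{stop}$. Hence builders of active cells are active.

If $\mathsf T$ never halts, every cell of the wedge is active. If it halts, $\mathsf{stop}$ appears and spreads through the wedge by one position per generation. The wedge widens at half that speed, so eventually all cells are in state $\mathsf{stop}$.
\end{proof}

Take $O=(\Sigma\cup\{\#\})^3\times[k]$. For $s\in\Sigma$ and $0\le l\le k$, define
\[ \phi_{s,l}\bigl((g,a,(\gamma,j)),d\bigr)=1\quad\Longleftrightarrow\quad\gamma_d\ne s\text{ and }j\le l. \]
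For $i\ge0$ and $0\le j<P$, the level $C_{iP+j}$ consists of:
\begin{itemize}
\item $L_j(\kappa)$, for active $\kappa$ of generation $i$;
\item $L_0(\kappa)$, for active $\kappa$ of generation $i+1$;
\item if $j=0$, the flags $[\phi_{s,l}]_\kappa$ for $0\le l\le k$, where $\kappa$ is active of generation $i-1$ and $s$ is its state.
\end{itemize}
Adjacency is inherited from $W$. Outside level $0$, the ballots are as follows. Flags use (V4). The first copy of a leaf uses (V4), with entries from the builder of its cell. Each later copy of a leaf has the previous copy as its single entry. The layers other than $L_0$ and $L_{H+1}$ use standard ballots.

For $L_{H+1}$, call a triple $\gamma$ a \emph{guess} for $\kappa$ if it has $\#$ in the same positions as the view of $\kappa$. For active $\kappa$, each guess $\gamma$, and $(g,a)\in J\times\Omega$, consider the ballot
\[ \bigl(\nd{(g,a,(\gamma,j)),\emptyset}_\kappa\bigr)_{j\in[k]}. \]
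If $\gamma$ is the view, this is the ballot of $[g,a]_\kappa\in L_{H+1}(\kappa)$. Otherwise it is the ballot of a new phantom of the same level, which we regard as belonging to $\kappa$.

The \emph{kind} of a cell $(x,i)$ is
\[ (x\bmod10,\ i\bmod10,\ \min(x,1),\ \min(r_i-x,2)). \]
It determines the parity of $i$, the guesses, and the relative positions and kinds of the cells which $(x,i)$ builds. The digraph $\Gamma$ is as follows. For each kind $\theta$, take the nodes of one cell, with $P+1$ successive copies of each leaf. For each guess $\gamma$ for $\theta$, take a separate set of worker layers and flags. Give all these the ballots they would have in a cell of kind $\theta$ and view $\gamma$, except for the first copies of leaves. The first copy of a leaf of kind $\theta'$ gets one (V4) ballot for each $(\theta,\gamma)$ such that $\theta$ builds $\theta'$ and the state computed from $(\theta,\gamma)$ is not $\mathsf{stop}$.

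Let $\chi$ send a vertex to its counterpart for the kind and view of its cell. Send a phantom to the corresponding vertex of the first worker layer for its kind and guess. Note that $\Gamma$ and $C_0$ can be computed without running $\mathsf T$.

\begin{claim}
These data form an ordinary scheme.
\end{claim}

\begin{proof}
(S1) A node with option $(\gamma,j)$, where $\gamma$ is the view of its cell, is adjacent to no flag of $C$. So the ballots of $L_{H+1}$ have no error, by (V2). For ballots of level $(i+1)P$ given by (V4), the vertices of level at most $(i+1)P+R$ have generation at most $i+2$, and those of generation $i+1$ are nodes with $|\sigma|\ge H-R$. The exception in (V4) is excluded by Claim \ref{c:wedge}(1). The remaining ballots are copies or are standard.

(S2) A wrong guess misstates the state $s$ of some predecessor. That predecessor is active, and its flags $[\phi_{s,0}],\dots,[\phi_{s,k}]$ serve as $w_0,\dots,w_k$.

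(S3) In an active cell, every guess is represented by vertices or phantoms. The worker layers and flags for the true view are all present. If the state is not $\mathsf{stop}$, the cells it builds are active. This accounts for all the arcs of $\Gamma$ ending at the image of a vertex.

(S4) Lift the path backwards from $c_2$, using (S3), until we finish or meet a phantom. The cells of $c_1$ and $c_2$ differ by at most $2$ in each coordinate, as do those of $c$ and $c_1$. Since $R<P$, the lifted path changes cell at most once. So every cell it visits is within $6$ of the cell of $c$ in each coordinate, and equals that cell if it has the same kind.

Suppose we meet a phantom before finishing. Since $R<K$, the rest of the path stays in the worker layers for the kind and guess of that phantom. Then $c$ is a worker beyond the first worker layer, in the same cell as the phantom, and the view of that cell is the phantom's guess. This is impossible. So the whole path lifts, and it starts at an element of the cell of $c$ with image $\chi(c)$. As $\chi$ is injective on each cell, this element is $c$.

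(S5) Paths of length at most $R$ from $c$ stay in its cell and the builder of that cell, and these have different kinds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:undecidable}]
Apply Theorem \ref{t:realize}. The numbers $p,\delta,R,k,H,m$ depend only on $\eps$, and the other choices are found by finite search. So $G$ is computable from $\mathsf T$. It is simple because $W$ is. Both $C$ and $B$ have bounded degree, and shadows are adjacent only to guards. Up to twins, $G_\infty(\eps)$ is thus a graph of bounded degree together with finitely many further vertices. It contains no large half-graph, so it is stable.

If $\mathsf T$ halts, then $B$ is finite by Claim \ref{c:wedge}(3), and so is the saturation. If $\mathsf T$ runs for at least $n$ steps, the cells $(0,i)$ with $i\le2n+1$ are active. As $J$ contains the constant $1$, each level $iP$ with $i\le2n$ contains an edge, between leaves of $(0,i)$ and $(0,i+1)$. Edges of $B$ join levels less than $3P$ apart. Taking every third $i$, we see that the saturation has size at least $2n/3$. So it is infinite if $\mathsf T$ does not halt. A computable bound on the sizes of finite saturations would give a computable bound on halting times, which is impossible.
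\end{proof}

\section{Open questions}

Our graphs are very large, and the shadows give them very large VC dimension.

\begin{qst}
As functions of $\eps$, what are the least number of vertices and the least VC dimension of a finite graph with infinite $\eps$-saturation?
\end{qst}

The graph of Theorem \ref{t:universal} has loops, and its saturation contains guards and shadows besides the part we planned.

\begin{qst}
Can the graph in Theorem \ref{t:universal} be simple? Which countable graphs are, up to twins, exactly the $\eps$-saturation of a finite graph?
\end{qst}

\end{document}
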